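# Spectral Bubble Sort: Provably Efficient Interactive Ranking with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive ranking, a learner proposes orderings of $n$ items and a user points to two neighbours that should be exchanged. When a constant fraction of these corrections is false, known learners either take exponential time or need order $n^2$ queries. Emamjomeh-Zadeh and Kempe (2017) asked whether query-efficient learning can be made computationally efficient in this setting. We show that it can, at the price of one logarithmic factor. Our algorithm, Spectral Bubble Sort (SBS), is deterministic and runs in polynomial time. If each response is truthful with probability $1/2+\eta$, it recovers the target with $O(n\log^2 n/\eta^2)$ queries. We prove that $\Omega(n\log n/\eta^2)$ queries are necessary over a wide range of $\eta$, whatever the running time. We also find the exact noise threshold for corrections that reach up to $w$ positions. For fixed $w$, SBS needs $O(n\log^2 n)$ queries at any truthfulness probability above $w/(w+1)$, while below this value every learner needs exponentially many.

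## 1 Introduction

Search and recommendation systems learn from the reactions of users to the lists they display. Users rarely supply a full ranking. More often they make a local correction, for example by skipping one result and choosing the next. The system cannot choose which correction it receives, and some corrections are wrong.

Emamjomeh-Zadeh and Kempe [2] formalized this as learning from *bubble sort feedback*. They showed that $O(n\log n)$ queries suffice whenever each response is truthful with a constant probability $p>1/2$. Their learner keeps a weight for each of the $n!$ rankings. They gave a polynomial-time implementation for perfect feedback and left the noisy case open. The obvious efficient learner, which carries out each requested swap, needs order $n^2$ queries.

We approach this question through the idea behind the Fair Bubble Sort of Ferrara, Vitale, Miyauchi and Bonchi [1]. An adjacent swap changes the order of one pair and no other, so a pairwise objective can be improved greedily without undoing earlier progress. They use this to move a ranking toward a fairness constraint. The same argument works when the preferences being followed contain cycles. A learner can therefore keep a relaxed, efficiently computable opinion about each pair and bubble sort against it. Every correction the user can then make is one that the opinion did not favour, and this limits how long truthful corrections can continue.

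**Paper Contributions.**

1. We propose **Spectral Bubble Sort (SBS)**, which sorts against the inverse of one $n\times n$ Hermitian matrix. With adjacent feedback it uses $O(n^2)$ amortized arithmetic operations per query (Proposition 2).
2. We prove that SBS needs $O(n\log^2 n/\eta^2)$ queries at $p=1/2+\eta$. Against $L$ arbitrarily placed lies, it needs $2L+O(\sqrt{nL}\log n+n\log^2 n)$ queries (Theorem 1).
3. We prove a lower bound of $\Omega(n\log n/\eta^2)$ for $n^{-1/3}\le\eta\le1/32$ (Theorem 2). In this range SBS is within a factor $O(\log n)$ of every learner.
4. For corrections that reach up to $w$ positions, we show that the noise threshold is $w/(w+1)$ and that each lie asymptotically costs a deterministic learner $w+1$ queries. SBS attains both values (Theorems 3 and 4).

We do not remove the last logarithm. Whether $O(n\log n)$ queries are achievable in polynomial time at constant noise remains open.

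## 2 Related Work

We draw on interactive learning and on online matrix prediction.

**Interactive Ranking.** Besides their upper bound, Emamjomeh-Zadeh and Kempe [2] proved a lower bound of $\Omega(n\log n)$ queries. Their efficient noiseless learner samples linear extensions of a partial order, which contradictory feedback no longer defines. Alon, Moran and Moran [3] study possibly untruthful counterexamples that may involve any two items. This is our case $w=n-1$. Our interest is in small $w$, and we claim no improvement on their bounds. BubbleRank [4] also learns through adjacent swaps, but it assumes a stochastic click model.

**Online Matrix Prediction.** Abernethy [5] asked how to predict comparisons efficiently while competing with the best ranking. Hazan, Kale and Shalev-Shwartz [6] obtained regret $O(\sqrt{nT\log^3 n})$. Christiano [7] used a log-determinant regularizer for related problems, and Moridomi, Hatano and Takimoto [8] used one to obtain regret $O(\sqrt{nT}\log n)$. These predictors do not output rankings. Our matrix is a variant of the log-determinant method that needs no convex solver, in the spirit of barrier arguments [9]. The order of its regret is not new. Nor is the logarithmic comparison between orderings and matrix norms, which appears in Charikar, Makarychev and Makarychev [10].

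**Connecting the Two.** Cohen, Schapire and Singer [11] proposed learning pairwise preferences and then converting them into an order. That every tournament has a Hamiltonian path is Rédei's theorem [12], which also underlies local Kemenization [13]. Our observation is that local feedback tests only the local optimality of an order, so this conversion loses nothing. To our knowledge, SBS is the first polynomial-time learner with a subquadratic number of queries at constant noise in the model of [2].

## 3 Preliminaries

Let $U=[n]$ with $n\ge2$. A ranking is a bijection $r:U\to[n]$, where $r(u)$ is the position of item $u$. There is an unknown **target** $r^*$ and a known **reach** $w\in\{1,\dots,n-1\}$. We write $\kappa:=w+1$ and $\ell:=2+\ln n$.

**Feedback.** In each round the learner proposes a ranking $r$ and receives one of two responses.

- An *acceptance* is truthful if $r=r^*$.
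- A *complaint* $(u,v)$ asks for $v$ to precede $u$. It must be *admissible*, meaning that $0<r(v)-r(u)\le w$. It is truthful if $r^*(v)<r^*(u)$.

A truthful response always exists, since a ranking with no adjacent pair out of order equals $r^*$. The case $w=1$ is **adjacent feedback**.

**Noise.** In the *lie model*, at most $L$ responses are false. In the *random model*, each response is truthful with probability at least $p$, conditionally on the target, the past and the current proposal. In both models the responder is otherwise adversarial. It chooses among truthful responses and may falsely accept.

**Pairwise matrices.** Let $S_r(u,v):=\operatorname{sign}(r(u)-r(v))$. For real vectors $a,b$ and real antisymmetric matrices $A,B$, put
$$a\wedge b:=ab^\top-ba^\top,\qquad \langle A,B\rangle:=\tfrac12\sum_{u,v}A_{uv}B_{uv}.$$
Then $\langle A,a\wedge b\rangle=a^\top Ab$. The *window* $W$ of a complaint $(u,v)$ is the set of items from $u$ to $v$, inclusive, in the current ranking. We encode the complaint as
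$$E(u,v):=\tfrac12(e_u-e_v)\wedge\mathbf 1_W .$$
For an adjacent complaint this is $e_u\wedge e_v$.

**Problem 1.** Given $n$, $w$, and either $L$ or $(p,\delta)$, identify $r^*$ with as few queries as possible, in time polynomial in $n$ and the number of queries. The output must always be correct in the lie model, and correct with probability at least $1-\delta$ in the random model.

## 4 Method

SBS keeps the sum $G$ of the encoded complaints. If most complaints are truthful, then $\langle G,S_{r^*}\rangle$ grows linearly with their number. SBS chooses its proposals so that $\langle G,S_r\rangle$ grows only like a square root, for every ranking $r$ at once. A mostly truthful responder must therefore start accepting.

To control all $n!$ rankings, SBS maintains a diagonal matrix $\Lambda$ for which the Hermitian matrix $M$ below is positive definite. Throughout,
$$M:=\Lambda-\mathrm i\varepsilon G,\qquad X:=M^{-1},\qquad Y:=\operatorname{Im}X,$$
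where $\mathrm i$ is the imaginary unit and the imaginary part is taken entrywise. The real antisymmetric matrix $Y$ is the learner's opinion: $Y_{uv}>0$ means that $u$ should come after $v$. This opinion need not be transitive.

**Algorithm 1: Spectral Bubble Sort (SBS)**

```
Require: number of items n, reach w, number of rounds T ≥ n
1: q ← ⌈√(T/n)⌉;  ε ← 1/(3κq)
2: Λ ← I;  G ← 0;  r ← any ranking
3: for t = 1, …, T do
4:     while some admissible (u,v) has ⟨Y, E(u,v)⟩ > ε do
5:         move u to just after v, or v to just before u,
           whichever gives the larger ⟨Y, S_r⟩
6:     propose r
7:     if the response is a complaint (u,v) then G ← G + E(u,v)
8:     while some item u has X_uu > 2 do Λ_uu ← Λ_uu + 1
9: return the ranking accepted most often (ties broken arbitrarily)
```

Lines 4–5 sort against the current opinion. With adjacent feedback, they swap neighbours $u,v$ whenever $Y_{uv}>\varepsilon$. This is the swap loop of [1], with $Y$ in place of the protected attribute. Line 7 records the response, and line 8 keeps the entries of $X$ bounded. The matrices $X$ and $Y$ are updated whenever $G$ or $\Lambda$ changes.

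## 5 Near-Optimality of SBS for Adjacent Feedback

The upper bound rests on four facts:

1. A truthful complaint raises the agreement of $G$ with the target (Observation 1).
2. The sorting loop terminates quickly (Lemma 1).
3. After sorting, no complaint can force $\Lambda$ to grow much (Lemma 2).
4. A ranking is a combination of sine waves of logarithmic total weight (Lemma 3).

We state them for general $w$, since Section 6 uses them too.

**Observation 1 (Value of a complaint).** $\langle S_{r^*},E(u,v)\rangle$ is at least $1$ for a truthful complaint and at least $-w$ for a false one.

**Lemma 1 (Sorting against a cyclic opinion).** Suppose that $X\succ0$ and $X_{uu}\le2$ for all $u$. Then lines 4–5 stop after at most $n^2/\varepsilon$ moves. If $w=1$, they stop after at most $\binom n2$ swaps.

**Lemma 2 (Bounded diagonal).** Throughout the run, $M\succ0$ and $\operatorname{tr}\Lambda\le4n$.

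**Lemma 3 (Sine expansion).** There are reals $\theta_j$ and weights $c_j>0$, with $\sum_jc_j\le2\ell/\pi$, such that $\operatorname{sign}(m)=\sum_jc_j\sin(\theta_jm)$ for all integers $|m|<n$.

**Proposition 1 (Agreement bound).** For every sequence of responses and every ranking $r$, the final matrix $G$ satisfies
$$\langle G,S_r\rangle<8\kappa\ell\sqrt{nT}.$$
If $F$ responses are false and $T-\kappa F\ge8\kappa\ell\sqrt{nT}$, then SBS returns $r^*$.

**Theorem 1 (Efficient learning from adjacent feedback).** Let $w=1$.

(a) In the lie model, SBS returns $r^*$ with $T=\big\lceil(\sqrt{2L}+16\ell\sqrt n)^2\big\rceil$ queries.

(b) In the random model with $p=1/2+\eta$ and $\eta>0$, SBS returns $r^*$ with probability at least $1-\delta$ using
$$T=\left\lceil\eta^{-2}\max\{256\,n\ell^2,\ 2\ln(1/\delta)\}\right\rceil\quad\text{queries}.$$

**Theorem 2 (Lower bound).** There are constants $c,n_0>0$ with the following property. Let $w=1$, $n\ge n_0$ and $p=1/2+\eta$, where $n^{-1/3}\le\eta\le1/32$. Every randomized learner that makes at most $cn\ln n/\eta^2$ queries fails with probability at least $1/2$ for some target and responder.

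Appendix A contains the proofs.

## 6 Noise Threshold for Longer Corrections

A complaint about distant items is weaker evidence than an adjacent one. The possible targets may form a Condorcet cycle, in which case every proposal admits a complaint that is truthful for almost all of them. The values $1$ and $-w$ in Observation 1 capture this loss exactly.

**Theorem 3 (Upper bounds for reach $w$).**

(a) In the lie model, SBS returns $r^*$ with
$$T=\big\lceil(\sqrt{\kappa L}+8\kappa\ell\sqrt n)^2\big\rceil$$
queries. For fixed $n$ and $w$, this is $(w+1)L+O(\sqrt L)$ as $L\to\infty$.

(b) In the random model with $p=w/(w+1)+\eta$ and $\eta>0$, the guarantee of Theorem 1(b) holds with the same $T$.

**Theorem 4 (Lower bounds for reach $w$).**

(a) In the lie model, every deterministic learner needs at least $(w+1)L+w$ queries.

(b) In the random model with $p=w/(w+1)-\eta>0$ and $\eta>0$, every randomized learner making at most $T$ queries has success probability at most
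$$(T+1)\exp\!\big(-2\eta^2\lfloor n/(w+1)\rfloor\big)$$
for some target and responder.

Thus, for fixed $w$ and $p$, the query complexity is near-linear above $w/(w+1)$ and exponential below it. Appendix B contains the proofs.

## 7 Comparison with Baselines

The table compares worst-case guarantees for adjacent feedback at constant failure probability.

| Learner | Queries with $L$ lies | Queries at $p=\frac12+\eta$ | Time |
|---|---|---|---|
| Swap the reported pair | $2L+O(n^2)$ | $O(n^2/\eta+1/\eta^2)$ | polynomial |
| Weights on all rankings [2, 14] | $2L+O(\sqrt{nL\log n}+n\log n)$ | $O(n\log n/\eta^2)$ | exponential |
| **SBS** | $2L+O(\sqrt{nL}\log n+n\log^2n)$ | $O(n\log^2n/\eta^2)$ | polynomial |

The baseline rows follow from our output rule with a different agreement bound.

For the first row, each complaint lowers the Kendall distance to $r^*$ by $\langle S_{r^*},E(u,v)\rangle$. Hence $\langle G,S_{r^*}\rangle\le\binom n2$.

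For the second, multiply the weight of each ranking $r$ by $1+\gamma\langle S_r,E(u,v)\rangle$ after each complaint, where $0<\gamma\le1/2$, and bubble sort against the weighted majority. The total weight never increases, so $\gamma\langle G,S_{r^*}\rangle-\gamma^2T\le\ln n!$.

With Theorem 2, the second row shows that the query complexity without a time limit is $\Theta(n\log n/\eta^2)$ for $n^{-1/3}\le\eta\le1/32$.

## 8 Runtime and Scalability

**Proposition 2 (Runtime and space complexity of SBS).** SBS uses $O(n^2T)$ arithmetic operations for $w=1$, and $O(\kappa^3qn^3T)$ in general. It stores $O(n^2)$ numbers besides the accepted rankings. It can be run exactly on rationals with $O(n\log(nT))$ bits.

*Proof.* See Appendix C.

## 9 Conclusions

Adjacent swaps turn a cyclic pairwise predictor into a ranking that agrees with it wherever the user can object. This gives a polynomial-time learner with near-linear query complexity for noisy bubble sort feedback, at every constant $p>1/2$. The same learner reaches the exact noise threshold for corrections of any fixed reach.

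**Limitations.** (i) A factor $\log n$ separates SBS from the optimum at constant noise. It comes from the weights in Lemma 3, and we do not know whether polynomial-time learners must pay it. (ii) The additive term in Theorem 3(a) grows quadratically in $w$, and we do not claim that it is optimal. (iii) The constants are not optimized, and we report no experiments.

## Appendix A: Proofs of Section 5

### A.1 Proofs of the structural lemmas

**Proof of Observation 1.** Let $\rho(u)\in\{1,\dots,|W|\}$ be the rank of $u$ within $W$ under $r^*$. Then $\sum_{x\in W}S_{r^*}(u,x)=2\rho(u)-|W|-1$, and therefore
$$\langle S_{r^*},E(u,v)\rangle=\rho(u)-\rho(v).$$
This is at least $1$ if $r^*(v)<r^*(u)$. It is always at least $1-|W|\ge-w$. ∎

**Proof of Lemma 1.** Suppose first that $w=1$. The relative order of two items changes only when they are swapped with each other. After $u$ has been moved behind $v$ because $Y_{uv}>\varepsilon$, swapping them back would require $Y_{vu}=-Y_{uv}>\varepsilon$. So each pair is swapped at most once.

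For general $w$, put $H(r):=\langle Y,S_r\rangle$. The hypotheses give $|X_{uv}|\le2$, so $|H|\le n^2$. Each move in line 5 is a sequence of adjacent swaps.

- Moving $u$ to just after $v$ changes $H$ by $2\sum_{x\in W}Y_{ux}$.
- Moving $v$ to just before $u$ changes $H$ by $-2\sum_{x\in W}Y_{vx}$.

These two changes sum to $4\langle Y,E(u,v)\rangle>4\varepsilon$. The better move therefore gains more than $2\varepsilon$, and there are at most $n^2/\varepsilon$ moves. ∎

**Proof of Lemma 2.** While $M\succ0$, define
$$\Phi:=\operatorname{tr}\Lambda-\ln\det M .$$
Initially $\Phi=n$. The diagonal of $M$ is that of $\Lambda$. Hadamard's inequality and $\ln\lambda\le\lambda/2$ give
$$\Phi\ge\sum_u(\Lambda_{uu}-\ln\Lambda_{uu})\ge\tfrac12\operatorname{tr}\Lambda. \tag{1}$$
We show by induction that every round starts with $M\succ0$ and all $X_{uu}\le2$, and raises $\Phi$ by at most $1/q^2$. The first round starts with $X=I$.

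*Effect of line 7.* Write $E(u,v)=a\wedge b=VJV^\top$, where
$$a=\tfrac12(e_u-e_v),\quad b=\mathbf 1_W,\quad V=[a\ \ b],\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Before the update, let
$$\Gamma:=V^\top XV=\begin{pmatrix}\alpha&z\\ \bar z&\beta\end{pmatrix}.$$
All entries of $X$ have modulus at most $2$. Since $\|a\|_1=1$ and $\|b\|_1\le\kappa$, we have $0\le\alpha\le2$ and $0\le\beta\le2\kappa^2$. The sorting loop has stopped, so
$$\operatorname{Im}z=a^\top Yb=\langle Y,E(u,v)\rangle\le\varepsilon .$$
The matrix $J\Gamma$ has trace $-2\mathrm i\operatorname{Im}z$ and determinant $\alpha\beta-|z|^2$. Hence, for every $s\in[0,1]$,
$$\begin{aligned}
\frac{\det(M-\mathrm is\varepsilon VJV^\top)}{\det M}
&=\det(I_2-\mathrm is\varepsilon J\Gamma)\\
&=1-2s\varepsilon\operatorname{Im}z-s^2\varepsilon^2(\alpha\beta-|z|^2)\\
&\ge1-2\varepsilon^2-4\kappa^2\varepsilon^2\\
&\ge1-\tfrac92\kappa^2\varepsilon^2=1-\frac1{2q^2}.
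\end{aligned}$$
No matrix on this Hermitian path is singular, so the updated $M$ is positive definite. The potential rises by at most $-\ln\big(1-\frac1{2q^2}\big)\le1/q^2$.

*Effect of line 8.* Adding $e_ue_u^\top$ preserves positive definiteness and multiplies $\det M$ by $1+X_{uu}>3$. It changes $\Phi$ by less than $1-\ln3<0$. Each increment raises $\operatorname{tr}\Lambda$ by one, so (1) forces the loop to stop. When it stops, all $X_{uu}\le2$, which completes the induction.

At all times, therefore, $\Phi\le n+T/q^2\le2n$. By (1), $\operatorname{tr}\Lambda\le4n$. ∎

**Proof of Lemma 3.** Put $\theta_j=\pi j/n$. The vectors $(\sin\theta_jm)_{m=1}^{n-1}$, for $j=1,\dots,n-1$, form an orthogonal basis, and each has squared norm $n/2$. Summing a geometric series shows that $\sum_{m=1}^{n-1}\sin\theta_jm$ equals $\cot(\theta_j/2)$ for odd $j$ and $0$ for even $j$. Expanding the all-ones vector in this basis gives
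$$1=\sum_{j<n,\ j\text{ odd}}c_j\sin\theta_jm\quad(1\le m<n),\qquad c_j:=\frac2n\cot\frac{\pi j}{2n}.$$
The identity for $-n<m\le0$ follows because sine is odd. Finally, $0<c_j\le4/(\pi j)$, so $\sum_jc_j\le\frac4\pi\big(1+\frac12\ln n\big)=2\ell/\pi$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Fix $r$ and $\theta$. Let $x_u:=e^{\mathrm i\theta r(u)}$ and $S^\theta(u,v):=\sin\big(\theta(r(u)-r(v))\big)$. Since $G$ is antisymmetric,
$$x^*Gx=\sum_{u,v}G_{uv}\,e^{-\mathrm i\theta(r(u)-r(v))}=-2\mathrm i\,\langle G,S^\theta\rangle .$$
By Lemma 2, $0<x^*Mx=\operatorname{tr}\Lambda-2\varepsilon\langle G,S^\theta\rangle$. Thus $\langle G,S^\theta\rangle<2n/\varepsilon=6\kappa qn$. Lemma 3 and $q\le2\sqrt{T/n}$ now give
$$\langle G,S_r\rangle=\sum_jc_j\langle G,S^{\theta_j}\rangle<\frac{12}\pi\kappa qn\ell<8\kappa\ell\sqrt{nT}.$$

Let $A^+$ and $A^-$ count the truthful and false acceptances, and consider
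$$\langle G,S_{r^*}\rangle+A^+-A^-.$$
By Observation 1, each truthful response adds at least $1$ to this quantity and each false response adds at least $-w$. It is therefore at least $T-\kappa F$.

If $T-\kappa F\ge8\kappa\ell\sqrt{nT}$, the first part implies $A^+>A^-$. The target was then accepted more often than all other rankings together, so SBS returns it. ∎

**Proof of Theorem 1.** We argue for general $\kappa$. The theorem is the case $\kappa=2$. Both choices of $T$ are at least $n$.

(a) Put $D=8\kappa\ell\sqrt n$. If $\sqrt T\ge\sqrt{\kappa L}+D$, then
$$T-D\sqrt T=\sqrt T(\sqrt T-D)\ge\kappa L\ge\kappa F,$$
and Proposition 1 applies.

(b) Each response is false with conditional probability at most $1/\kappa-\eta$. By the Azuma–Hoeffding inequality, $F\le(1/\kappa-\eta/2)T$ except with probability at most $e^{-\eta^2T/2}\le\delta$. On that event,
$$T-\kappa F\ge\kappa\eta T/2\ge8\kappa\ell\sqrt{nT},$$
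because $T\ge256n\ell^2/\eta^2$. Proposition 1 applies again. ∎

### A.3 Proof of Theorem 2

Give the items independent uniform values $x_u\in[0,1)$, and let $r^*$ sort them increasingly. We describe an ideal responder that uses one new binary digit of these values per stage. We show that it leaves $r^*$ undetermined and that, with high probability, it obeys the noise model. We condition throughout on the learner's private coins.

*The ideal responder.* Put
$$m=\lfloor\log_2(\eta n)\rfloor,\qquad T_0=\lfloor2^{-16}n/\eta^2\rfloor,\qquad \gamma=16\eta\le\tfrac12.$$
There are $m$ stages $j=0,\dots,m-1$, each lasting $T_0$ rounds. In stage $j$, the *bucket* of $u$ is $\lfloor2^jx_u\rfloor$, and $b_u$ is digit $j+1$ of $x_u$.

If the buckets decrease along some adjacent pair of the proposal, the responder reports the first such pair. This response is truthful.

Otherwise the $B\le2^j\le\eta n$ nonempty buckets are contiguous. Let $I$ be the set of the $n-B$ adjacent pairs that lie inside buckets. Put $\xi_{uv}=b_u-b_v$ and $\Xi=\sum_I\xi_{uv}$. The sum telescopes within each bucket, so $|\Xi|\le B$. The responder reports $(u,v)\in I$ with probability
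$$\frac{1+\gamma\xi_{uv}}{|I|+\gamma\Xi}. \tag{2}$$

*The target stays hidden.* The law of the transcript depends only on the first $m$ digits of the values. These digits divide the items into at most $\eta n$ classes. Given the digits and the transcript, each class is ordered uniformly and independently. Since $s!\ge2^{s-1}$, any output is correct with probability at most $2^{-(1-\eta)n}$.

*A condition for truthfulness.* In a round governed by (2), define
$$A=\sum_I\xi_{uv}^2,\qquad Z=\sum_{(u,v)\in I:\ \xi_{uv}=0}\operatorname{sign}(x_u-x_v).$$
Given $x$ and the past, the probability of a truthful response minus that of a false one is
$$\frac{\Xi+\gamma A+Z}{|I|+\gamma\Xi}.$$
The denominator lies in $(0,n]$. If $A\ge n/4$ and $Z\ge-\eta n$, the numerator is at least $2\eta n$. The response is then truthful with probability at least $1/2+\eta$.

*Bounding $Z$.* Condition on the first $j+1$ digits and the past transcript. The remaining digits are independent and uniform. Split the pairs in $Z$ by the parity of their position. Each part consists of at most $n/2$ disjoint pairs, so it is a sum of independent fair signs. Hoeffding's inequality gives
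$$\Pr[Z<-\eta n]\le2e^{-\eta^2n/4}\le2e^{-n^{1/3}/4}.$$

*Bounding $A$.* Condition on the first $j$ digits and the transcript of the earlier stages. Then $b$ is uniform on $\{0,1\}^n$. Let $P$ be the joint law of $b$ and the transcript of stage $j$. Let $Q$ be the same law with $\gamma=0$. Let $\mathcal E$ be the event that $A<n/4$ in some round of the stage governed by (2).

Under $Q$, the proposals are independent of $b$. The pairs in $I$ form disjoint paths, so $A$ is binomial with parameters $|I|\ge3n/4$ and $1/2$. Hence $Q(\mathcal E)\le T_0e^{-n/32}$.

In a round governed by (2), the conditional second moment of the likelihood ratio under $Q$ is
$$1+\frac{\gamma^2\operatorname{Var}_I(\xi)}{(1+\gamma\Xi/|I|)^2}\le1+4\gamma^2,$$
where the variance is over a uniform pair in $I$. In the other rounds the ratio is $1$. Thus $\mathbb E_Q[(dP/dQ)^2]\le e^{4\gamma^2T_0}\le e^{n/64}$. By Cauchy–Schwarz,
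$$P(\mathcal E)\le\sqrt{T_0}\,e^{-n/128}.$$

*Conclusion.* We have $T_0\le n^2$ and $m\le\log_2n$. By a union bound, with probability $1-o(1)$ the ideal responder has truthfulness probability at least $p$ in every round.

The actual responder imitates the ideal one until this condition is about to fail, and answers truthfully from then on. It obeys the random model and differs from the ideal responder with probability $o(1)$. A learner using at most $mT_0$ queries therefore succeeds with probability $o(1)$ on average over targets. Finally, $\eta n\ge n^{2/3}$ gives $mT_0=\Omega(n\log n/\eta^2)$. ∎

## Appendix B: Proofs of Section 6

**Proof of Theorem 3.** The proof of Theorem 1 in Appendix A.2 covers every $\kappa=w+1$. ∎

**Proof of Theorem 4.** Consider a group of $\kappa$ items whose target order is one of the $\kappa$ cyclic shifts of a fixed list. Suppose that the group is contiguous in the proposal. Let $u$ be its first proposed item and let $v$ be the cyclic predecessor of $u$. The *cyclic complaint* $(u,v)$ is admissible, and it is false only for the shift that starts with $u$.

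(a) Take as candidates the $\kappa$ rankings that begin with a cyclic shift of $1,\dots,\kappa$ and continue with $\kappa+1,\dots,n$.

If a proposal does not end with $\kappa+1,\dots,n$ in this order, some adjacent complaint is truthful for all candidates. Otherwise the cyclic complaint is available. In either case, some response is false for at most one candidate.

Call a candidate *alive* while at most $L$ responses have been false for it. Give responses of this kind until exactly two candidates are alive, with $f_1$ and $f_2$ false responses respectively. This takes at least $(\kappa-2)(L+1)+f_1+f_2$ rounds.

From then on, answer truthfully for whichever of the two has the larger count. Both remain alive for another $2L-f_1-f_2$ rounds. At least two candidates are therefore alive after $\kappa L+\kappa-2$ rounds, and the learner needs at least $\kappa L+\kappa-1=(w+1)L+w$ queries.

(b) Divide the items into $m=\lfloor n/\kappa\rfloor$ groups of size $\kappa$, followed by the leftover items as singletons. The target lists these blocks in a fixed order, with an independent uniform cyclic shift inside each group.

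If the proposal violates the block order, the ideal responder reports the first adjacent violation, which is truthful. Otherwise it gives the cyclic complaint of a uniformly random group. The resulting transcript is independent of the target.

For any ranking independent of the target, consider the fraction of groups whose first item agrees with the target's. It is an average of $m$ independent Bernoulli variables with mean $1/\kappa$. By Hoeffding's inequality, it exceeds $1/\kappa+\eta=1-p$ with probability at most $e^{-2\eta^2m}$.

Apply this to the $T$ proposals and to the output. Except with probability $(T+1)e^{-2\eta^2m}$, every response has truthfulness probability at least $p$ and the output is wrong.

As in Appendix A.3, let the actual responder switch to truthful answers just before it would violate the noise model. This changes nothing outside the exceptional event. Averaging over targets gives the claim. ∎

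## Appendix C: Proof of Section 8

**Proof of Proposition 2.** A complaint changes $M$ by a matrix of rank two, and an increment in line 8 changes it by a matrix of rank one. In both cases the Woodbury formula updates $X$ in $O(n^2)$ operations. By Lemma 2 there are at most $3n\le3T$ increments. Matrix updates therefore cost $O(n^2T)$ in total.

For $w=1$, keep the eligible adjacent positions in a linked list, as in [1]. A swap affects at most three positions, so by Lemma 1 sorting costs $O(n^2)$ per round.

For general $w$, each round has at most $3\kappa qn^2$ moves. Each move can be found by evaluating $O(n\kappa)$ windows in $O(\kappa)$ time apiece. The total is $O(\kappa^3qn^3T)$.

The working state consists of a constant number of $n\times n$ matrices. The entries of $6\kappa qM$ are Gaussian integers of magnitude polynomial in $n$ and $T$. By Cramer's rule and Hadamard's determinant bound, the entries of $X$ have exact representations with $O(n\log(nT))$ bits. ∎
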